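# Fragility by Least Squares

Claude

*Autonomous unpublished manuscript*

## A Short Proof of the Representation Theorem for Fragility Measures

We give a short proof of the theorem of Long, Sim and Zhou (2020) that characterizes fragility measures by lower semi-continuity and five axioms. The distribution that certifies fragility is obtained by normalizing a least-squares residual. The proof needs the completeness of $L^2$, but neither the Hahn–Banach theorem nor a representation of linear functionals by measures. It covers bounded random variables on any measurable space, with countably additive distributions, and it recovers the formula for the probability distance. The original statement names no topology. We prove it for the weak topology generated by expectations, for the finer mean-square topology, and for every topology in between. An example shows that it is false if lower semi-continuity is required only in the supremum norm, or only along pointwise convergent sequences.

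*Key words:* Fragility measure, robustness optimization, representation theorem, least squares

*History:* January 2027.

## 1. Introduction

*"With little, one gains; with much, one is perplexed (少则得，多则惑)" – Lao Tzu*

A constraint that holds on average under a baseline distribution may fail under another. The fragility measure of Long et al. (2020) records the smallest rate at which its expected violation can be bounded by the distance from the baseline. It belongs to the family of satisficing criteria of Brown and Sim (2009), and it includes the riskiness index of Aumann and Serrano (2008). The central result of Long et al. (2020), their Theorem 1, identifies fragility measures by properties that mention no distance at all. The framework was later published as robust satisficing (Long et al. 2023). Our comparisons refer to the 2020 manuscript.

The substance of the theorem is an existence claim. If an outcome has fragility greater than one, some distribution must distinguish it from all outcomes of fragility at most one. Long et al. obtain a linear functional from the Hahn–Banach theorem, prove that it is positive, and then identify it with an expectation. Separation also underlies the general representation theory of risk measures (see, e.g., Föllmer and Schied 2004, Drapeau and Kupper 2013). One can abbreviate the argument by quoting the bipolar or Fenchel–Moreau theorem, but the existence claim then rests on the quoted result. Herdegen and Munari (2023) give an elementary proof of a dual representation for one particular functional, Expected Shortfall.

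In this paper, we construct the distribution by fitting the given outcome, in mean square, with outcomes of fragility at most one. Monotonicity allows each residual to be replaced by its absolute value at no cost. The optimal residual is therefore nonnegative, and after normalization it is the required probability density. Existence, positivity and countable additivity all come from this one minimization.

The ingredients have a long history. Separation by a nearest point appears in von Neumann and Morgenstern (1944, Section 16), and the parallelogram argument is the standard proof of the Hilbert projection theorem (Rudin 1987, Theorem 4.10). Reading a density off a first-order condition is familiar in asset pricing, from Rogers (1994) for utility maximization and Schweizer (1996) for least squares. From Long et al. we keep the formula for the distance, the check that it is a distance, and the use of the unit sublevel set. Our contribution is to combine these into a direct proof of their theorem.

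**Notation.** We fix a measurable space $(\Omega,\mathcal F)$. The set of its countably additive probability distributions is $\mathcal P_0$, and $\hat{\mathbb P}\in\mathcal P_0$ is the baseline. Random variables carry a tilde, and $\mathcal L$ is the space of bounded ones, ordered state by state. A set $\mathcal A\subseteq\mathcal L$ is *downward closed* if it contains every element of $\mathcal L$ lying below one of its members. For $\mathbb Q\in\mathcal P_0$, we write $\|\tilde u\|_{\mathbb Q}=(\mathbb E_{\mathbb Q}[\tilde u^2])^{1/2}$. A minimum over the empty set is $+\infty$.

## 2. Motivating the Least-Squares Construction

Consider two scenarios, and suppose that the acceptable outcomes are

$$\mathcal A=\{(w_1,w_2)\mid w_1\le 0,\ w_2\le 1\}.$$

The outcome $(1,3)$ is not acceptable. Its nearest point in $\mathcal A$ is $(0,1)$, which leaves the residual $(1,2)$. Normalizing the residual gives the distribution $(1/3,2/3)$. Under this distribution the outcome has mean $7/3$, whereas no acceptable outcome has mean above $2/3$.

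The same recipe works on any measurable space, once a distribution $\mathbb Q$ is chosen to weight the squared errors.

**Proposition 1 (Residual Distribution).** *Let $\mathcal A\subseteq\mathcal L$ be nonempty, convex and downward closed. Suppose that $\tilde v\in\mathcal L$ and $\mathbb Q\in\mathcal P_0$ satisfy*

$$d:=\inf_{\tilde w\in\mathcal A}\|\tilde v-\tilde w\|_{\mathbb Q}>0.$$

*Then there is a distribution $\mathbb P\in\mathcal P_0$ such that*

$$\mathbb E_{\mathbb P}[\tilde v]\ \ge\ d+\sup_{\tilde w\in\mathcal A}\mathbb E_{\mathbb P}[\tilde w].$$

Hence a gap in mean square yields a gap in expectation that is at least as large. In the application below, lower semi-continuity supplies $\mathbb Q$. Proposition 1 and the main theorem are proved in Appendix A.

## 3. Representation of Fragility Measures

We recall the two definitions of Long et al. (2020).

**Definition 1 (Probability Distance).** A probability distance from the baseline is a function $\Delta(\cdot,\hat{\mathbb P}):\mathcal P_0\to[0,+\infty]$ that vanishes at $\hat{\mathbb P}$.

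**Definition 2 (Fragility Measure).** We call $\rho:\mathcal L\to[0,+\infty]$ a fragility measure with baseline $\hat{\mathbb P}$ if some probability distance $\Delta$ gives

$$\rho(\tilde v)=\min\left\{k\ge 0\ \middle|\ \mathbb E_{\mathbb P}[\tilde v]\le k\,\Delta(\mathbb P,\hat{\mathbb P})\quad\forall\,\mathbb P\in\mathcal P_0\right\}\qquad\forall\,\tilde v\in\mathcal L.\tag{1}$$

A distribution at infinite distance imposes no constraint in (1). Under the alternative convention $0\cdot\infty=0$, one writes an infimum in place of the minimum and obtains the same value.

Lower semi-continuity means that all sublevel sets are closed, so it requires a topology. The *weak topology* on $\mathcal L$ is the coarsest one that makes every expectation $\mathbb E_{\mathbb P}$, $\mathbb P\in\mathcal P_0$, continuous. In the *mean-square topology*, the basic neighborhoods of $\tilde v$ are the balls

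$$\{\tilde w\in\mathcal L\mid \|\tilde v-\tilde w\|_{\mathbb Q}<\epsilon\},\qquad \mathbb Q\in\mathcal P_0,\ \epsilon>0.\tag{2}$$

The intersection of two such balls contains a third, because $\|\tilde u\|_{\mathbb Q_1}^2+\|\tilde u\|_{\mathbb Q_2}^2=2\|\tilde u\|_{(\mathbb Q_1+\mathbb Q_2)/2}^2$. Since $|\mathbb E_{\mathbb P}[\tilde u]|\le\|\tilde u\|_{\mathbb P}$, every weakly open set is mean-square open. When $\Omega$ is finite, both topologies are the Euclidean one.

**Theorem 1 (Characterization of Fragility Measures).** *Give $\mathcal L$ the weak topology, the mean-square topology, or any topology between them. Then the fragility measures with baseline $\hat{\mathbb P}$ are exactly the lower semi-continuous functionals $\rho:\mathcal L\to[0,+\infty]$ with these five properties:*

1. ***Monotonicity:*** *$\rho(\tilde w)\le\rho(\tilde v)$ whenever $\tilde w\le\tilde v$.*
2. ***Positive homogeneity:*** *$\rho(0)=0$, and $\rho(\lambda\tilde v)=\lambda\rho(\tilde v)$ whenever $\lambda>0$.*
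3. ***Subadditivity:*** *$\rho(\tilde v+\tilde w)\le\rho(\tilde v)+\rho(\tilde w)$.*
4. ***Pro-robustness:*** *$\rho(\tilde v)=0$ whenever $\tilde v\le0$.*
5. ***Anti-fragility:*** *$\rho(\tilde v)=+\infty$ whenever $\mathbb E_{\hat{\mathbb P}}[\tilde v]>0$.*

*Every such $\rho$ is represented in (1) by the probability distance*

$$\Delta_\rho(\mathbb P,\hat{\mathbb P}):=\sup_{\tilde w\in\mathcal L}\{\mathbb E_{\mathbb P}[\tilde w]\mid\rho(\tilde w)\le1\},\tag{3}$$

*and this is the smallest distance that represents it.*

The last assertion explains what singles out (3), since a representing distance need not be unique. In the example of Section 2, put the baseline on the first scenario and let $p$ be the probability of the second. The distances $p$ and $\sqrt p$ both reduce the constraints in (1) to $v_1\le0$ and $v_2\le k$.

The table compares the two proofs that the five properties are sufficient.

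| Task | Long et al. (2020) | This paper |
|---|---|---|
| Find a certificate | Hahn–Banach theorem | Minimize a mean square |
| Show that it is positive | Scaling argument on the functional | Take absolute values |
| Show that it is a distribution | Asserted; requires knowing the dual of $\mathcal L$ | It is given by a density |
| Recover $\rho$ | Two inequalities, then the values $0$ and $+\infty$ | One equivalence, at level one |

### 3.1. Other readings of lower semi-continuity

The argument of Long et al. uses two features of the unnamed topology: expectations are continuous, and a normalized positive continuous linear functional is an expectation. The weak topology is the coarsest with these features, and Theorem 1 includes it. Moreover, any reading of lower semi-continuity under which their statement is true selects the same functionals as ours among those with the five properties, since both select the fragility measures.

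Some familiar readings do make the statement false.

**Proposition 2 (Sequences Do Not Suffice).** *Let $\Omega=[0,1]$ with its Borel sets, and let $\hat{\mathbb P}$ be the point mass at $0$. There is a functional $\rho:\mathcal L\to[0,+\infty]$ that is not a fragility measure, although it has the five properties and its sublevel sets are closed in $\mathcal L$ under pointwise limits of sequences.*

Uniform convergence and weak convergence each imply pointwise convergence. Hence neither lower semi-continuity in the supremum norm nor sequential weak lower semi-continuity is enough. The supremum norm belongs with finitely additive probabilities, which we do not consider. Similar obstructions are known for risk measures; see Denk et al. (2018, Example 3.6), Maggis et al. (2018), and the discussion in Nendel (2022). Proposition 2 is proved in Appendix B and plays no part in the proof of Theorem 1.

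## A. Proof of Results

**Proof of Proposition 1.** Write $\|\cdot\|$ for $\|\cdot\|_{\mathbb Q}$. The set of residuals $\mathcal D=\tilde v-\mathcal A$ is convex. It contains $|\tilde u|$ whenever it contains $\tilde u$, because $\tilde v-|\tilde u|\le\tilde v-\tilde u$. We may therefore choose *nonnegative* $\tilde u_n\in\mathcal D$ with $\|\tilde u_n\|\to d$. Their midpoints lie in $\mathcal D$, so the parallelogram identity gives

$$\|\tilde u_n-\tilde u_m\|^2\le2\|\tilde u_n\|^2+2\|\tilde u_m\|^2-4d^2\longrightarrow0 .$$

Since $L^2(\mathbb Q)$ is complete, $\tilde u_n$ converges in it to some $\tilde r\ge0$ with $\|\tilde r\|=d$.

For $\tilde u\in\mathcal D$ and $t\in(0,1]$, convexity gives $\|\tilde u_n+t(\tilde u-\tilde u_n)\|\ge d$. In the limit,

$$d^2\le\|\tilde r+t(\tilde u-\tilde r)\|^2=d^2+2t\left(\mathbb E_{\mathbb Q}[\tilde r\tilde u]-d^2\right)+t^2\|\tilde u-\tilde r\|^2 .$$

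Subtracting $d^2$, dividing by $t$ and letting $t\downarrow0$ yields $\mathbb E_{\mathbb Q}[\tilde r\tilde u]\ge d^2$. As $0<\mathbb E_{\mathbb Q}[\tilde r]\le\|\tilde r\|=d$, the function $\tilde r/\mathbb E_{\mathbb Q}[\tilde r]$ is the $\mathbb Q$-density of a distribution $\mathbb P$, and $\mathbb E_{\mathbb P}[\tilde u]\ge d$ for every $\tilde u\in\mathcal D$. This is the claim. $\square$

**Proof of Theorem 1.** The feasible values of $k$ in (1) form a closed upper half-line or the empty set. An element of $[0,+\infty]$ is determined by the positive reals that bound it from above. Hence (1) says exactly that, for all $\tilde v\in\mathcal L$ and $k\in(0,\infty)$,

$$\rho(\tilde v)\le k\quad\Longleftrightarrow\quad\mathbb E_{\mathbb P}[\tilde v]\le k\,\Delta(\mathbb P,\hat{\mathbb P})\quad\forall\,\mathbb P\in\mathcal P_0.\tag{4}$$

*Necessity.* Suppose that (4) holds. The sublevel sets at positive levels are intersections of weakly closed sets, and the one at level zero is their intersection. Thus $\rho$ is lower semi-continuous.

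The right side of (4) is preserved when $\tilde v$ is decreased, when $(\tilde v,k)$ is multiplied by a positive number, and when two pairs satisfying it are added. This gives monotonicity, homogeneity for $\lambda>0$, and subadditivity. It holds for every $k$ if $\tilde v\le0$, which gives pro-robustness and $\rho(0)=0$. It fails at $\mathbb P=\hat{\mathbb P}$ for every $k$ if $\mathbb E_{\hat{\mathbb P}}[\tilde v]>0$, which gives anti-fragility. Taking $k=1$ also shows that $\Delta_\rho\le\Delta$.

*Sufficiency.* Let $\rho$ be lower semi-continuous with the five properties, and put $\mathcal A=\{\tilde w\in\mathcal L\mid\rho(\tilde w)\le1\}$. By properties 1–3, this set is downward closed, convex and contains $0$. In particular, $\Delta_\rho\ge0$. Anti-fragility gives $\Delta_\rho(\hat{\mathbb P},\hat{\mathbb P})\le0$, so $\Delta_\rho$ is a probability distance.

By homogeneity, it suffices to verify (4) for $\Delta_\rho$ at $k=1$. If $\tilde v\in\mathcal A$, the right side holds by (3). If $\tilde v\notin\mathcal A$, then some ball (2) around $\tilde v$ misses the closed set $\mathcal A$. Proposition 1 then provides $\mathbb P\in\mathcal P_0$ with

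$$\mathbb E_{\mathbb P}[\tilde v]>\sup_{\tilde w\in\mathcal A}\mathbb E_{\mathbb P}[\tilde w]=\Delta_\rho(\mathbb P,\hat{\mathbb P}),$$

so the right side fails. $\square$

## B. Failure of the Representation under Sequential Lower Semi-continuity

The example uses the classical contrast between measure and category (Oxtoby 1980). A set is *meager* if it is a countable union of nowhere dense sets. By Baire's theorem, no interval of positive length is meager.

**Proof of Proposition 2.** Let $\rho$ equal $0$ on

$$\mathcal C=\{\tilde v\in\mathcal L\mid\tilde v(0)\le0\text{ and }\{\tilde v>0\}\text{ is meager}\}$$

and $+\infty$ elsewhere. The set $\mathcal C$ is a downward closed convex cone containing $0$, and $\mathbb E_{\hat{\mathbb P}}\le0$ on it. Hence $\rho$ has the five properties. If $\tilde v_n\in\mathcal C$ converge pointwise to $\tilde v\in\mathcal L$, then $\tilde v(0)\le0$ and $\{\tilde v>0\}\subseteq\bigcup_n\{\tilde v_n>0\}$, so $\tilde v\in\mathcal C$.

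Every $\mathbb P\ne\hat{\mathbb P}$ gives positive mass to some nowhere dense Borel set $M\subseteq(0,1]$. Indeed, let $m=\mathbb P((0,1])>0$. If a rational in $(0,1]$ has positive mass, take $M$ to be that point. Otherwise, enumerate these rationals, cover the $n$th by an open interval of mass less than $m2^{-n-1}$, and let $M$ be the uncovered part of $(0,1]$.

Suppose that some $\Delta$ represents $\rho$. For $\mathbb P$ and $M$ as above, we have $\rho(t\mathbf 1_M)=0$ for all $t>0$. By (4), $t\,\mathbb P(M)\le\Delta(\mathbb P,\hat{\mathbb P})$ for all $t>0$, so $\Delta(\mathbb P,\hat{\mathbb P})=+\infty$. Only the baseline constraint $\tilde v(0)\le0$ remains in (1), and therefore $\rho(\mathbf 1_{(0,1]})=0$. But $(0,1]$ is not meager, so $\rho(\mathbf 1_{(0,1]})=+\infty$, a contradiction. $\square$
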